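\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand*{\R}{{\mathbb R}}
\newcommand*{\e}{\varepsilon}
\newcommand*{\la}{\langle}
\newcommand*{\ra}{\rangle}
\newcommand*{\one}{\mathbf 1}
\DeclareMathOperator{\smax}{smax}
\DeclareMathOperator{\diag}{diag}

\title{The Oracle Complexity of Smooth Uniformly Convex Optimization in Finite Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of functions on $\R^n$, $n\ge2$, that have a Lipschitz $p$-th derivative and are uniformly convex of degree $q\in[2,p+1]$. We determine the oracle complexity up to factors depending only on $p$ and $q$, whenever the condition number $\kappa$ and the ratio $\Delta_0/\e$ of the initial residual to the accuracy exceed a constant. Put $\nu=\kappa^{2/(3p+1)}$. For $q=p+1$ the complexity is $\nu\log(\Delta_0/\e)$ if $n\ge\nu$, and $n\log(\nu\Delta_0/(n\e))$ if $n\le\nu$. For $q<p+1$ it is $\min\{n,\nu\}\log(2+\nu/n)+\log\log(\Delta_0/\e)$. Thus the linear rate of restarted tensor methods is optimal, at arbitrarily high accuracy, already in dimension $\nu$, and it can be improved when $n\ll\nu$. The lower bounds hold for randomized methods with any local oracle. They rest on a convex smoothing of the maximum whose derivative bounds and locality radius are both independent of the dimension. The upper bounds are deterministic and count oracle calls only.
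\end{abstract}

\section{Introduction}

Our subject is the problem
\begin{equation}\label{eq:problem}
f(x)\to\min_{x\in\R^n},
\end{equation}
where the $p$-th derivative of $f$ is $M_p$-Lipschitz, $f(0)-f^*\le\Delta_0$, and, for some $2\le q\le p+1$,
\begin{equation}\label{eq:uc}
f(y)\ge f(x)+\la\nabla f(x),y-x\ra+\frac{\sigma_q}{q}\|y-x\|_2^q,\qquad x,y\in\R^n .
\end{equation}
The goal is an $\e$-solution, that is, a point $\hat x$ with $f(\hat x)-f^*\le\e$. Set
\[
\kappa=M_p\,\Delta_0^{\frac{p+1-q}{q}}\sigma_q^{-\frac{p+1}{q}},\qquad \nu=\kappa^{\frac{2}{3p+1}} .
\]
For $q=p+1$, $\kappa$ is the $p$-th order condition number $M_p/\sigma_{p+1}$ of Gasnikov et al.~\cite{GDG}. Their restarted tensor method takes $O(\nu\log(\Delta_0/\e))$ iterations if $q=p+1$, and $O(\nu+\log(\Delta_0/\e))$ iterations if $q<p+1$. The line search in each iteration was later removed \cite{KG,CHJJS}. For $q<p+1$, local superlinear convergence replaces the logarithm by a double logarithm \cite{DN,SJM}.

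For $p\ge2$, lower bounds for deterministic methods were obtained in \cite{ASS,KS} for $q=2$ and in \cite{BB} for $q\ne p+1$. The closest result to ours is that of Bai \cite{Bai}, who recently proved the bound $\Omega(\nu\log(\Delta_0/\e))$ for $q=p+1$. It holds for deterministic $p$-th order methods in dimension $n=\Omega(\nu\log(\Delta_0/\e))$.

These constructions spend a new direction on every query, so their dimension is at least the number of queries. They leave open what happens when $n$ is fixed and $\e\to0$. A method that has made many more than $n$ queries might speed up, as conjugate gradient and quasi-Newton methods do on more regular problems. They also leave open the range $n<\nu$. For $p=1$, a fixed-dimension lower bound with a logarithmic loss goes back to \cite{NY}. See also \cite{All} for recent work on complexity across dimensions. Our proofs cover $p=1$, but we claim novelty only for $p\ge2$.

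A natural route to such lower bounds is to smooth a maximum of affine functions in a local way \cite{GN}. For $p=1$ the Moreau envelope does this without loss. For $p\ge2$, the smoothing in \cite{AH} loses a power of the number of pieces, and the one in \cite{GKNS} loses logarithmic factors. We remove this loss. Randomized high-order bounds in dimension linear in the number of queries appear in \cite{Log} for a different problem, convex minimization over an $\ell_1$-ball.

\medskip\noindent\textbf{Our contributions.} Throughout, $\kappa$ and $\Delta_0/\e$ exceed a constant depending on $p,q$.
\begin{itemize}
\item We find the complexity of \eqref{eq:problem} for all $n\ge2$ and $2\le q\le p+1$ (Theorem~\ref{th:main}). Randomization, and local information beyond the first $p$ derivatives, save at most a constant factor.
\item We construct a convex $C^{p+1}$ approximation of $\max_i x_i$ with dimension-free derivative bounds that ignores every coordinate lying more than $8$ below the maximum (Lemma~\ref{lem:smooth}).
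\item We combine tensor steps with centers of gravity to attain the lower bound for $n\le\nu$ (Theorem~\ref{th:method}).
\item For $q=p+1$ we find the optimal dimension-free linear rate in the $\ell_r$-norm, $2\le r\le p+1$ (Theorem~\ref{th:lr}).
\end{itemize}

\noindent\textbf{Notations and generalities.}
The letters $c,C$ denote positive constants that may change from line to line. They, and the constants in $O,\Omega,\Theta$, depend only on $p$ and $q$. We write $t_+=\max\{t,0\}$, coordinatewise for vectors, and $x_*$ for a minimizer. Derivatives carry the multilinear operator norm. By polarization, it is enough to bound them on the diagonal $[h]^j=[h,\dots,h]$. We use the standard facts that $\|x\|_2^{p+1}$ has a $C$-Lipschitz $p$-th derivative \cite{RN} and is uniformly convex of degree $p+1$ with constant $c$ \cite{N08}. Since $t^q\le t^2+t^{p+1}$ for $t\ge0$, the function
\[
V(x)=\|x\|_2^2+\|x\|_2^{p+1}
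\]
has $M_p\le C$ and $\sigma_q\ge c$ in every dimension.

Fix a convex $\chi\in C^\infty(\R)$ with $\chi(t)=t_+$ for $|t|\ge1$. The smooth maximum of width $w$ (see \cite{Aza}) is
\[
\smax_w(a,b)=a+w\chi\big((b-a)/w\big).
\]
It is convex, lies between $\max\{a,b\}$ and $\max\{a,b\}+w/2$, and equals $\max\{a,b\}$ if $|a-b|\ge w$. Its first partial derivatives are nonnegative and sum to one. Those of order $j\le p+1$ are $O(w^{1-j})$.

\section{Optimal Complexity Bounds}

Methods know the parameters of the class and may query any point. Let $N_{\rm det}$ be the least number of calls with which a deterministic method, receiving $f(x),\dots,\nabla^pf(x)$ at each query $x$, finds an $\e$-solution of every problem in the class. Let $N_{\rm rand}$ be the same number for randomized methods that must succeed with probability $2/3$ and that receive the \emph{germ} of $f$ at $x$. Two functions have the same germ at $x$ if they agree near $x$, so the germ determines the answer of any local oracle. Clearly $N_{\rm rand}\le N_{\rm det}$.

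\begin{theorem}\label{th:main}
Fix an integer $p\ge1$ and $q\in[2,p+1]$. There is $C_0=C_0(p,q)$ such that, for all $n\ge2$, $\kappa\ge C_0$ and $\Delta_0/\e\ge C_0$, both $N_{\rm det}$ and $N_{\rm rand}$ are
\begin{align*}
&\Theta\left(\min\{n,\nu\}\Big[\log\Big(2+\frac{\nu}{n}\Big)+\log\frac{\Delta_0}{\e}\Big]\right), && q=p+1,\\
&\Theta\left(\min\{n,\nu\}\log\Big(2+\frac{\nu}{n}\Big)+\log\log\frac{\Delta_0}{\e}\right), && q<p+1.
\end{align*}
\end{theorem}

This section proves the lower bounds, and Section~\ref{sec:method} proves the upper bounds.

\subsection{Local smoothing of the maximum}

The two lemmas of this subsection are proved in the Appendix.

\begin{lemma}\label{lem:smooth}
For every $d\ge1$ there is a convex $S\in C^{p+1}(\R^d)$ such that, for all $x,h\in\R^d$:
\begin{enumerate}
\item[(i)] $|S(x)-\max_i x_i|\le5$;
\item[(ii)] $\partial_iS(x)=0$ whenever $x_i<\max_l x_l-8$;
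\item[(iii)] $|\nabla^jS(x)[h]^j|\le C\|h\|_{p+2}^j$ for $1\le j\le p+1$, with $C$ independent of $d$.
\end{enumerate}
\end{lemma}

From now on $\rho=10^{-3}$. Take $S$ on $\R^{2d}$ and define, for $x\in\R^d$,
\[
D(x)=\frac{\rho}{8d}\,S\Big(\frac{8d}{\rho}x,\,-\frac{8d}{\rho}x\Big).
\]
Then $D$ is convex, and
\begin{equation}\label{eq:D}
\big|D(x)-\|x\|_\infty\big|\le\rho,\qquad \partial_iD(x)=0\ \text{ if }\ |x_i|<\|x\|_\infty-\frac1d .
\end{equation}
Moreover, $g=D$ satisfies
\begin{equation}\label{eq:der}
|\nabla^jg(x)[h]^j|\le Cd^{\,j-1}\|h\|_{p+1}^j,\qquad 1\le j\le p+1 .
\end{equation}
The next lemma says that locating a random shift of $D$ takes $\Omega(d)$ queries.

\begin{lemma}\label{lem:phase}
Let $\xi$ be uniform on $[-1,1]^d$ and $T=\lfloor\rho d\rfloor$. Suppose that each of the points $x^1,\dots,x^{T+1}$ is a deterministic function of the germs of $D(\cdot-\xi)$ at the preceding points. Then $\min_k\|x^k-\xi\|_\infty\le10\rho$ with probability at most $1/25$.
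\end{lemma}

\subsection{A self-similar random function}

We repeat this search problem on $J$ scales, using the same $d$ coordinates each time. Nested cubes are classical in nonsmooth lower bounds \cite{NY,BGP}, and Bai \cite{Bai} joins scales by a smooth maximum, using new coordinates for each scale.

Let $U(x)=\frac1d\sum_i(\sqrt{1+x_i^2}-1)$, so that $0\le U(x)\le\|x\|_\infty$. For $\xi^1,\dots,\xi^J\in[-1,1]^d$ define $G=G_{\xi^1,\dots,\xi^J}$ recursively. For the empty sequence, $G=U$. Otherwise $G=\smax_\rho(A,B)$, where
\begin{equation}\label{eq:G}
A(x)=D(x-\xi^1)+\rho U(x)-6\rho,\qquad
B(x)=\rho^{p+1}G_{\xi^2,\dots,\xi^J}\Big(\frac{x-\xi^1}{\rho}\Big).
\end{equation}
Put $\zeta^j=\sum_{i\le j}\rho^{i-1}\xi^i$, $\zeta=\zeta^J$ and $\eta=\rho^{J(p+1)}$. Note that $\|\zeta\|_\infty\le2$.

\begin{lemma}\label{lem:G}
The function $G$ is convex and $C^{p+1}$. With constants independent of $d$, $J$ and the $\xi^j$:
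\begin{enumerate}
\item[(a)] $0\le G(x)\le2\|x\|_\infty+2$ and $G(\zeta)=0$;
\item[(b)] if $J\ge1$, then $G=A$ near every $x$ with $\|x-\xi^1\|_\infty\ge10\rho$, and $G=B$ near every $x$ with $\|x-\xi^1\|_\infty\le2\rho$;
\item[(c)] $G$ satisfies \eqref{eq:der};
\item[(d)] the function $F(x)=G(x)+\frac1d\sum_i(|x_i|-3)_+^{p+1}$ satisfies
\[
F(x+h)\ge F(x)+\la\nabla F(x),h\ra+\frac cd\|h\|_{p+1}^{p+1},\qquad x,h\in\R^d .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $J$. Convexity and smoothness are preserved by the recursion, and $U$ satisfies (a) and (c).

(a), (b). Let $t=\|x-\xi^1\|_\infty$, so that $|t-\|x\|_\infty|\le1$. By \eqref{eq:D} and the induction hypothesis,
\begin{equation}\label{eq:AB}
t-7\rho\le A(x)\le(1+\rho)t-4\rho,\qquad 0\le B(x)\le2\rho t+2\rho^2 .
\end{equation}
This gives the two inequalities in (a). It also gives $A-B\ge3\rho-22\rho^2>\rho$ for $t\ge10\rho$, and $B-A\ge2\rho-2\rho^2>\rho$ for $t\le2\rho$, which is (b). Since $\|\zeta-\xi^1\|_\infty\le2\rho$, we get $G(\zeta)=B(\zeta)=0$.

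(c). The function $U$ and all functions of the form $A$ satisfy \eqref{eq:der} with one constant. This settles the case $t\ge10\rho$. The rescaling in $B$ multiplies the $j$-th derivative by $\rho^{p+1-j}\le1$. So for $t\le2\rho$ the bound is inherited with no increase of the constant.

Let $2\rho<t<10\rho$ and $x'=(x-\xi^1)/\rho$. Then $\|x'\|_\infty>2$, so by (b) the inner function coincides near $x'$ with $U$ or with a function of the form $A$. By the chain rule, $\nabla^jG(x)[h]^j$ is a sum of $O(1)$ products of derivatives of $A$ and $B$ of orders $j_1+\dots+j_l=j$, with coefficients $O(1)$. Each product is $O(d^{\,j-l}\|h\|_{p+1}^j)$, with a constant that does not involve the induction hypothesis.

(d). Choose $c_1>0$ with $\rho(1+s^2)^{-3/2}\ge c_112^{p-1}$ for $|s|\le10$. We claim that, for $\|x\|_\infty\le10$,
\begin{equation}\label{eq:hess}
\nabla^2G(x)\succeq\frac{c_1}{d}\diag\big(|x_i-\zeta_i|^{p-1}\big),
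\end{equation}
where $0^0=1$. The matrix $\rho\nabla^2U(x)$ has this lower bound, hence so do $\nabla^2U(x)$ and $\nabla^2A(x)$. This covers $J=0$ and $t\ge10\rho$. If $t<10\rho$, then $\|x'\|_\infty<10$, and $\nabla^2B(x)$ has the same lower bound by induction and scaling. Since $\smax_\rho$ is convex, $\nabla^2G(x)$ dominates a convex combination of $\nabla^2A(x)$ and $\nabla^2B(x)$. This proves \eqref{eq:hess}.

If $\|x\|_\infty>10$, then $G=A$ near $x$. In this case $\rho U$ supplies the diagonal entries in \eqref{eq:hess} with $|x_i|\le10$. The sum added in $F$ supplies the others, after decreasing $c_1$. Integrating along a segment, we obtain
\[
F(x+h)-F(x)-\la\nabla F(x),h\ra\ge\frac{c}{d}\sum_ih_i^2\int_0^1(1-s)|x_i-\zeta_i+sh_i|^{p-1}ds .
\]
Finally, $|x_i-\zeta_i+sh_i|\ge|h_i|/8$ on a subset of $[0,1/2]$ of measure at least $1/4$.
\end{proof}

\begin{lemma}\label{lem:hard}
Let $J\ge1$ and let $\xi^1,\dots,\xi^J$ be independent and uniform on $[-1,1]^d$. If a randomized method sees at most $\rho dJ/2$ germs of $G$, then its output satisfies $G(\hat x)\ge3\eta$ with probability at least $0.9$.
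\end{lemma}

\begin{proof}
Fix the random seed, and extend the sequence of queries by repeating the output forever. Say that $x$ \emph{reaches level} $j\ge1$ if $\|x-\zeta^j\|_\infty\le10\rho^j$. A point that reaches level $j+1$ also reaches level $j$. Let $T_j$ be the index of the first query that reaches level $j$, and let $T_0=1$.

Suppose that $x$ does not reach level $j$, and let $z=(x-\zeta^{j-1})/\rho^{j-1}$. Then $\|z-\xi^j\|_\infty>10\rho$. By Lemma~\ref{lem:G}(b), the germ of $G$ at $x$ is determined by $\xi^1,\dots,\xi^{j-1}$ and the germ of $D(\cdot-\xi^j)$ at $z$.

Applied to level $j-1$, this shows that $\xi^1,\dots,\xi^{j-1}$ determine $T_{j-1}$ and all queries up to that index. For $j=1$ the same conclusion is trivial. Condition on these vectors. If $T_{j-1}<\infty$, then from query $T_{j-1}$ until it reaches level $j$, the method is a strategy of the kind in Lemma~\ref{lem:phase}. Hence the event $T_j\le T_{j-1}+\lfloor\rho d\rfloor<\infty$ has probability at most $1/25$.

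By Markov's inequality, with probability at least $23/25$ this event occurs for at most $J/2$ indices $j$. Then $T_J>1+\rho dJ/2$, so the output does not reach level $J$. Use $G\ge B$ on the first $J-1$ levels of \eqref{eq:G}, and \eqref{eq:AB} on the last. This gives $G(\hat x)\ge\rho^{(J-1)(p+1)}\cdot3\rho\ge3\eta$.
\end{proof}

\subsection{Proof of the lower bounds in Theorem~\ref{th:main}}

The change $f\mapsto af(b\,\cdot)$ can give $\sigma_q$ and $\Delta_0$ any prescribed values, and it preserves $\kappa$ and the relative accuracy. So it suffices to construct instances whose condition number is at most $\kappa$. We prove three lower bounds, whose maximum has the order stated in the theorem. In each case a method with too few calls fails with probability at least $0.9$ on a random instance, and hence on some fixed instance.

\paragraph{The term $\min\{n,\nu\}\log(\Delta_0/\e)$ for $q=p+1$.}
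By Lemma~\ref{lem:G}, we have $F\ge G$, $F^*=F(\zeta)=0$ and $F(0)\le2$. For $2\le r\le p+1$ we have $\|h\|_{p+1}\le\|h\|_r\le d^{1/r-1/(p+1)}\|h\|_{p+1}$. Hence, with respect to the $\ell_r$-norm, $F$ has
\begin{equation}\label{eq:param}
M_p\le Cd^{\,p},\qquad \sigma_{p+1}\ge c\,d^{-(p+1)/r}.
\end{equation}
Take $r=2$, and extend $F$ to $\R^n$ by adding $d^{-(p+1)/2}\|\cdot\|_2^{p+1}$ in the other $n-d$ variables. The condition number is at most $Cd^{(3p+1)/2}$. So $d=\min\{n,\lfloor c\nu\rfloor\}$ is admissible for a small $c$, and $d\ge1$ if $C_0$ is large. Let $J$ be the largest integer with $\rho^{J(p+1)}\ge\e/\Delta_0$. Lemma~\ref{lem:hard} gives $N_{\rm rand}\ge\rho dJ/2$, as required.

\paragraph{The term $\min\{n,\nu\}\log(2+\nu/n)$ for all $q$.}
Here all $J$ scales must be resolved before the residual drops by a constant factor. To arrange this, we put the starting point at the tip of a cone over $G$. Let $1\le d\le n-1$ and $J\ge1$. Write points of $\R^n$ as $y=(t,z/\sqrt d,y')$, with $t\in\R$ and $z\in\R^d$. Define
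\[
P(y)=t\big(G(z/t)-2\eta\big)\quad(t>0),\qquad K(y)=3\eta D(z/\eta)-8t+3\eta .
\]
Both functions are convex, the first as a perspective. For $t>0$, Lemma~\ref{lem:G}(a) and \eqref{eq:D} give $K-P\ge\|z\|_\infty-10t+2\eta$. Thus $K-P>\eta$ outside the set
\[
Q=\{y:\ \|z\|_\infty+\eta\le10t\}.
\]
Let $\Phi=\smax_\eta(P,K)$ for $t>0$ and $\Phi=K$ for $t<\eta/10$. The two definitions agree on the overlap. So $\Phi$ is $C^{p+1}$ and locally convex, hence convex, and $\Phi=K$ outside $Q$.

We bound the derivatives at a point of $Q$ in a unit direction $(a,h/\sqrt d,h')$. The vector $v=h-az/t$ satisfies $\|v\|_2\le11\sqrt d$. Let $g(s)=G(z/t+sv)-2\eta$. Then $|g(0)|\le22$, and $|g^{(j)}(0)|\le Cd^{3j/2-1}$ for $1\le j\le p+1$ by \eqref{eq:der}. Along our direction, $P$ equals $t\psi(s/t)$, where
\[
\psi(s)=(1+as)\,g\Big(\frac{s}{1+as}\Big).
\]
Since $t\ge\eta/10$ on $Q$, the $j$-th derivative of $P$ is $O(\eta^{1-j}d^{3j/2-1})$. The same bound holds for $K$ everywhere. By the chain rule it holds for $\Phi$ everywhere.

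Now set
\[
f=\Phi/\eta+c_2V,\qquad c_2=\big(5+5^{(p+1)/2}\big)^{-1}.
\]
This function has $M_p\le C\eta^{-(p+1)}d^{(3p+1)/2}$ and $\sigma_q\ge c$. For $t\le0$ we have $f\ge K/\eta>0$. For $t>0$ we have $f\ge-2t+c_2t^2\ge-1/c_2$. Since $f(0)\le4$, the initial residual is at most $C$.

At the point $(1,\zeta/\sqrt d,0)$ we have $P=-2\eta$, $K<-1$ and $c_2V\le1$. Hence $f^*\le-1$. Any point with residual less than $1$ therefore has $f<0$, which forces $t>0$ and $G(z/t)<2\eta$. A germ of $f$ can be computed from at most one germ of $G$. By Lemma~\ref{lem:hard}, reducing the residual below $1$ takes at least $\rho dJ/2$ calls. For large $C_0$, an $\e$-solution requires such a reduction.

The condition number is at most $(C_1^Jd)^{(3p+1)/2}$ for a constant $C_1\ge2$. So we may take $d=\min\{n-1,\lfloor\nu/C_1\rfloor\}$ and $J=\lfloor\log_{C_1}(\nu/d)\rfloor\ge1$. Then $dJ=\Omega(\min\{n,\nu\}\log(2+\nu/n))$.

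\paragraph{The term $\log\log(\Delta_0/\e)$ for $q<p+1$.}
Such a term is known for deterministic methods \cite{ASS,KS,BB}. We give a short proof in our model. It suffices to work on $\R$ and to add $V$ in the other variables.

Fix a $C^\infty$ function $b$ supported in $[-1,1]$ with $b(s)=s$ for $|s|\le1/2$. Let $s_0$ be a small constant and $s_{j+1}=s_j^{p+2}$. Let $a_0=0$, and let the increments $a_{j+1}-a_j$ be independent and uniform on $[-s_j^{p+1},s_j^{p+1}]$. Put
\[
f_k(x)=\frac{x^2}{2}+(|x|-1)_+^{p+1}-\sum_{j<k}(a_{j+1}-a_j)\,s_j\,b\Big(\frac{x-a_j}{s_j}\Big),\qquad f=f_J .
\]
The derivatives of the $j$-th summand up to order $p+1$ are $O(s_j)$. For small $s_0$, it follows that $M_p\le C$ and $f''(x)\ge\max\{1/2,\,c|x|^{p-1}\}$, and hence $\sigma_q\ge c$. Let $I_j=[a_j-s_j,a_j+s_j]$. Each $I_{j+1}$ lies in the middle half of $I_j$. Therefore $f'(a_J)=0$ and $f(0)-f^*\le C$. Also $f=f_k$ outside $I_k$.

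Fix the seed, and run the method with its $k$-th query $x^k$ answered by $f_k$. Then $x^k$ depends only on $a_0,\dots,a_{k-1}$. So $x^k\in I_k$ with probability at most $s_k/s_{k-1}^{p+1}=s_{k-1}$. With probability at least $1-2s_0\ge0.9$ this happens for no $k\le J$, and then the run coincides with the run on $f$. The output $x^J$ after $J-1$ calls has residual at least $s_J^2/4=s_0^{2(p+2)^J}/4$. This gives the third bound. \qed

\section{Tensor Method of Centers of Gravity}\label{sec:method}

For $n\le\nu$, the usual volume argument for cutting planes leads to a term $n\log\kappa$, while Theorem~\ref{th:main} requires $n\log(2+\nu/n)$. Algorithm~\ref{alg} obtains the smaller term from cuts that have a margin.

Its ingredients have known sources. The coupling of a local step with two sequences follows Monteiro and Svaiter \cite{MS} and its version for balls \cite{Ball}. Raising the objective slack to a high power is borrowed from Renegar \cite{Ren}. The comparison of two Gaussians in the proof is a device from online learning \cite{KN}.

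\begin{theorem}\label{th:method}
Let $f$ be convex with an $M_p$-Lipschitz $p$-th derivative. Suppose that $\|y^0-x_*\|_2\le R$, $f(y^0)-f^*\le\Delta$ and $0<\e\le\Delta/2$. Then, for any integer $m\ge1$, Algorithm~\ref{alg} returns an $\e$-solution provided that
\[
N>10(m+1)\ln\frac{4\Delta}{\e}+5n\ln\Big(1+\frac{100R^2}{n\theta^2}\Big),\qquad
\theta=\Big(\frac{p!\,\e\,m^p}{4M_p}\Big)^{\frac1{p+1}} .
\]
It makes at most $2N+1$ oracle calls.
\end{theorem}

\begin{algorithm}[ht]
\caption{Tensor Method of Centers of Gravity}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $y^0,R,\Delta,\e,m,N$. Let $\pi$ be the density of $\mathcal N\big(y^0,(\theta^2/100+R^2/n)I\big)$.
\FOR{$k=0,\dots,N-1$}
\STATE For $(w,\varphi)\in\R^n\times[f(y^0)-\Delta,\infty)$ define
\[
\mu_k(w,\varphi)=\pi(w)\,\Big(f(y^k)-\frac\e2-\varphi\Big)_+^m\exp\Big(-\sum_{i<k}\frac{(\ell_i(w)-\varphi)_+}{\theta\|g^i\|_2}\Big).
\]
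If $\mu_k\equiv0$, return $y^k$. Otherwise let $(u^k,\varphi_k)$ be its center of gravity.
\STATE Set $x^k=(1-\frac1m)y^k+\frac1mu^k$. Let $z^k$ minimize the $p$-th order Taylor polynomial of $f$ at $x^k$ over the ball $\|z-x^k\|_2\le\theta/m$.
\STATE Set $g^k=\nabla f(z^k)$ and $\ell_k(w)=f(z^k)+\la g^k,w-z^k\ra$. If $g^k=0$, return $z^k$.
\STATE Let $y^{k+1}$ be whichever of $y^k,z^k$ has the smaller value of $f$.
\ENDFOR
\RETURN $y^N$
\end{algorithmic}
\end{algorithm}

The algorithm uses exact centers of gravity and a polynomial subproblem that need not be convex. We make no claim about its arithmetic cost.

\subsection{Proof of Theorem~\ref{th:method}}

Let $\delta=\theta/m$, and let $\tilde g$ be the gradient of the Taylor polynomial at $z^k$. First-order optimality over the ball gives $\la\tilde g,x^k-z^k\ra\ge\delta\|\tilde g\|_2$. Also $\|g^k-\tilde g\|_2\le M_p\delta^p/p!$. Hence
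\[
\ell_k(x^k)\ge f(z^k)+\delta\|g^k\|_2-\frac{2M_p\delta^{p+1}}{p!}=f(z^k)+\frac1m\Big(\theta\|g^k\|_2-\frac\e2\Big).
\]
Since $\ell_k$ is affine and $\ell_k(y^k)\le f(y^k)$, we obtain
\begin{equation}\label{eq:step}
f(z^k)\le\Big(1-\frac1m\Big)f(y^k)+\frac1m\Big(\ell_k(u^k)-\theta\|g^k\|_2+\frac\e2\Big).
\end{equation}

Clearly $\mu_{k+1}\le\mu_k$. We claim that $\mu_{k+1}\le\mu_k/e$ on a half-space containing $(u^k,\varphi_k)$. If $\ell_k(u^k)-\varphi_k\ge\theta\|g^k\|_2$, take the half-space $\ell_k(w)-\varphi\ge\theta\|g^k\|_2$, on which the new exponential factor is at most $1/e$. Otherwise take the half-space $\varphi\ge\varphi_k$. On it, \eqref{eq:step} gives
\[
f(y^{k+1})-\frac\e2-\varphi\le\Big(1-\frac1m\Big)\Big(f(y^k)-\frac\e2-\varphi\Big),
\]
and $(1-1/m)^m\le1/e$. This proves the claim.

The function $\mu_k$ is log-concave. By Gr\"unbaum's inequality for log-concave densities \cite{LV}, a half-space containing the center of gravity carries at least $1/e$ of the mass. So the masses $Z_k=\int\mu_k$ satisfy
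\[
Z_{k+1}\le\big(1-e^{-1}(1-e^{-1})\big)Z_k\le e^{-1/5}Z_k,\qquad Z_0\le\Delta^{m+1}.
\]

Now suppose that $f(y^k)-f^*>\e$. For $\varphi\in[f^*,f^*+\e/4]$, the power in $\mu_k$ is at least $(\e/4)^m$. Since $\ell_i(x_*)\le f^*$, we also have $\ell_i(w)-\varphi\le\la g^i,w-x_*\ra$. Let $\pi_*$ be the density of $\mathcal N(x_*,\theta^2I/100)$. Under $\pi_*$, each summand in the exponent of $\mu_k$ has mean at most $1/10$. The formula for the relative entropy of two Gaussians gives
\[
\int\pi_*\ln\frac{\pi_*}{\pi}\le L:=\frac n2\ln\Big(1+\frac{100R^2}{n\theta^2}\Big).
\]
By Jensen's inequality with respect to $\pi_*$, we get $Z_k\ge(\e/4)^{m+1}e^{-L-k/10}$. In particular $\mu_k\not\equiv0$. Comparing the two bounds on $Z_k$ yields $k\le10(m+1)\ln(4\Delta/\e)+10L<N$. Thus every point that the algorithm can return is an $\e$-solution. \qed

\subsection{Proof of the upper bounds in Theorem~\ref{th:main}}

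Let $\kappa(\Delta)$ and $\nu(\Delta)$ denote $\kappa$ and $\nu$ with $\Delta_0$ replaced by the current residual bound $\Delta$. By \eqref{eq:uc} we can take $R=(q\Delta/\sigma_q)^{1/q}$. Then $M_pR^{p+1}\le C\kappa(\Delta)\Delta$, and
\begin{equation}\label{eq:ratio}
\frac{R}{\theta}\le C\Big(\frac{\kappa(\Delta)\,\Delta}{\e\,m^p}\Big)^{\frac1{p+1}}.
\end{equation}
We use Theorem~\ref{th:method} in two ways.
\begin{enumerate}
\item[(A)] With $m=\lceil\nu(\Delta)\rceil$ and target $\Delta/2$, we have $R^2/\theta^2\le Cm$. Since $\ln(1+s)\le s$, halving the residual bound costs $O(\lceil\nu(\Delta)\rceil)$ calls.
\item[(B)] With $m=n$, reaching any target $\e'\le\Delta/2$ costs $O\big(n\log(\Delta/\e')+n\log(2+\nu(\Delta)/n)\big)$ calls.
\end{enumerate}
Let $q=p+1$, so that $\nu(\Delta)=\nu$. If $n\ge\nu$, repeat (A), which is the restart schedule of \cite{GDG}. If $n<\nu$, use (B) once.

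Let $q<p+1$, so that $\nu(\Delta)$ is proportional to a positive power of $\Delta$. If $n<\nu$, first use (B) to reach $\nu(\Delta)\le n$, in $O(n\log(2+\nu/n))$ calls. Then repeat (A) until $\kappa(\Delta)$ is below a small constant. The values $\nu(\Delta)$ decrease geometrically, so this takes $O(\min\{n,\nu\})$ calls.

Finally, as in \cite{DN}, repeatedly minimize the Taylor polynomial at the current point $x$ plus $M_p\|\cdot-x\|_2^{p+1}/(p+1)!$. This model majorizes $f$. Evaluating it at $x_*$ shows that the new residual is at most
\[
\frac{2M_pR^{p+1}}{(p+1)!}\le C_2\kappa(\Delta)\Delta=:\Delta',
\]
with a constant $C_2$. We have $C_2\kappa(\Delta')=(C_2\kappa(\Delta))^{(p+1)/q}$. Starting from $C_2\kappa(\Delta)\le1/2$, we therefore need $O(\log\log(\Delta_0/\e))$ such steps. \qed

\section{Extension to $\ell_r$-Norms}

In this section $q=p+1$, and both $M_p$ and $\sigma_{p+1}$ are measured in the norm $\|\cdot\|_r$.

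\begin{theorem}\label{th:lr}
Let $2\le r\le p+1$, $\kappa=M_p/\sigma_{p+1}$ and $\nu_r=\kappa^{\frac{r}{rp+p+1}}$. Suppose that $\kappa$ and $\Delta_0/\e$ exceed a constant depending on $p$. Then $N_{\rm det}=O(\nu_r\log(\Delta_0/\e))$ in every dimension. In some dimension $n\le\nu_r$ that does not depend on $\e$, $N_{\rm rand}=\Omega(\nu_r\log(\Delta_0/\e))$.
\end{theorem}

\begin{proof}
By \eqref{eq:param}, the function $F$ has condition number at most $Cd^{\,p+(p+1)/r}$. Take $n=d=\lfloor c\nu_r\rfloor$ and apply Lemma~\ref{lem:hard} as before. This proves the lower bound.

The exponent in the upper bound is known from the convex case \cite{CGM}, and we include a short argument. It suffices to halve a residual bound $\Delta$ in $O(m)$ calls, where $m=\lceil\nu_r\rceil$. Put $\e=\Delta/2$, and run steps 3--5 of Algorithm~\ref{alg} with $\ell_r$-balls, starting from $u^0=y^0$. Inequalities \eqref{eq:step} and \eqref{eq:ratio} remain valid, with the dual norm $\|g^k\|_*$.

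If $f(z^k)\le f(y^k)-\e/(2m)$, keep $u^{k+1}=u^k$. This happens at most $4m$ times. Otherwise, as long as $f(y^k)-f^*>\e$, inequality \eqref{eq:step} and $\ell_k(x_*)\le f^*$ give $\la g^k,u^k-x_*\ra>\theta\|g^k\|_*$. In this case update $u^k$ by a mirror descent step with the vector $g^k/\|g^k\|_*$.

Mirror descent with the prox-function $\|u-y^0\|_r^r$, tuned for $T$ steps with vectors $v^k$ of unit dual norm, guarantees $\sum_k\la v^k,u^k-x_*\ra\le CRT^{1-1/r}$ \cite{NY}. Here this sum would exceed $T\theta$, which is impossible for $T=\lceil(CR/\theta)^r\rceil$. By \eqref{eq:ratio}, $T=O(m)$. So the residual is at most $\e$ after $4m+T$ iterations.
\end{proof}

For $r=p+1$ we get $\nu_r=\kappa^{1/(p+1)}$. This is the exponent of the earlier accelerated tensor methods \cite{Baes,N21}, which \cite{GDG} improved in the Euclidean norm. For $p\ge2$, Theorem~\ref{th:lr} shows that no such improvement is possible in $\ell_{p+1}$.

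\appendix
\section{Technical lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Let $m=p+2$ and $\bar x=\max_ix_i$. For $k\ge0$, let $\tau_k(x)$ be the unique number $t$ with
\[
\|(x-t\one)_+\|_m=8^k .
\]
The function $\tau_k$ is convex, since its epigraph is $\{(x,t):\|(x-t\one)_+\|_m\le8^k\}$. It is $C^{p+1}$ by the implicit function theorem. We have $\bar x>\tau_0>\tau_1>\cdots$ and $\tau_0\ge\bar x-1$.

The higher derivatives of $\tau_k$ can be large when many coordinates lie near the level $\tau_k$. But then $\tau_{k+1}$ is close to $\tau_k$, and we arrange for it to take over. Fix $K$ with $8^K>8d^{1/m}$, so that $\tau_K<\bar x-8$. Put
\[
w_k=2^{-k},\qquad B_k=\tau_k-4w_k,\qquad S_K=B_K,\qquad S_k=\smax_{w_k}(B_k,S_{k+1})\quad(k<K),
\]
and let $S=S_0$. This function is convex and $C^{p+1}$. Backward induction gives $B_k\le S_k\le\tau_k+w_k$. Hence $\bar x-5\le S\le\bar x+1$, which is (i).

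\emph{Locality.} Fix $x$. Call $k$ \emph{open} if $S_{l+1}(x)\ge B_l(x)-w_l$ for all $l<k$. For these $l$, monotonicity of $\smax$ gives $S_l(x)\le S_{l+1}(x)+w_l$. So every open $k$ satisfies
\begin{equation}\label{eq:open}
\tau_k(x)\ge S_k(x)-1\ge S(x)-3\ge\bar x-8 .
\end{equation}
In particular, $K$ is not open. If $k$ is the last open index, then $S_k=B_k$ near $x$. So near $x$ the function $S$ is a smooth function of the $\tau_l$ with open $l$. If $x_i<\bar x-8$, then $x_i<\tau_l(x)$ and $\partial_i\tau_l(x)=0$ for all these $l$. This proves (ii).

\emph{Derivatives of $\tau_k$.} Call an open $k$ \emph{active} if $B_k(x)\ge S_{k+1}(x)-w_k$. Since $S_{k+1}\ge B_{k+1}$, an active $k$ satisfies $\tau_k(x)-\tau_{k+1}(x)\ge w_k$. Write $w=w_k$, $\Lambda=8^k=w^{-3}$ and $u=x-\tau_k(x)\one$. Together with \eqref{eq:open}, we have
\[
\|u_+\|_m=\Lambda,\qquad \|(u+w\one)_+\|_m\le8\Lambda,\qquad \max_iu_i\le8 .
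\]
Let $\|h\|_m=1$. Then $\tau_k(x+sh/w)=\tau_k(x)+w^2t(s)$, where $t(s)$ solves $H(s,t(s))=w^{-2}$ for
\[
H(s,t)=w^{-2}\Lambda^{-m}\sum_i\big(u_i+sh_i/w-w^2t\big)_+^m .
\]
At the origin, $|\partial_tH|=m\Lambda^{-m}\sum_i(u_i)_+^{m-1}\ge m/8$. Let $1\le a+b\le p+1$. For $u_i>0$ we have $u_i^{m-a-b}\le w^{-b}(u_i+w)^{m-a}$. H\"older's inequality now gives
\[
|\partial_s^a\partial_t^bH(0,0)|\le m!\,w^{-2-a+b}\Lambda^{-m}\sum_{i:\,u_i>0}(u_i+w)^{m-a}|h_i|^a\le m!\,8^m\,w^{2a+b-2}.
\]
So all these partial derivatives, except possibly $\partial_tH$, are at most $C$ in absolute value. Differentiating $H(s,t(s))=w^{-2}$ a total of $j$ times expresses $\partial_tH\cdot t^{(j)}$ as a universal polynomial in the other partial derivatives and in $t',\dots,t^{(j-1)}$. By induction, $|t^{(j)}(0)|\le C$. Thus, for active $k$ and $1\le j\le p+1$,
\begin{equation}\label{eq:active}
|\nabla^jB_k(x)[h]^j|\le Cw_k^{j+2}\le Cw_k .
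\end{equation}

\emph{Derivatives of $S_k$.} Write $S_k^{(j)}=\nabla^jS_k(x)[h]^j$, and likewise $B_k^{(j)}$. We prove by induction on $j$ that $|S_k^{(j)}|\le C_jw_k$ for all open $k$. There are three cases.
\begin{itemize}
\item If $k+1$ is not open, then $k$ is active and $S_k=B_k$ near $x$. So \eqref{eq:active} applies.
\item If $k$ is not active, then $k+1$ is open and $S_k=S_{k+1}$ near $x$.
\item Otherwise $k$ is active and $k+1$ is open. By the chain rule, $S_k^{(j)}$ is a convex combination of $B_k^{(j)}$ and $S_{k+1}^{(j)}$, plus $O(1)$ further terms. Each of these is a coefficient $O(w_k^{1-l})$ times a product of $l\ge2$ derivatives of $B_k$ and $S_{k+1}$ of orders below $j$. By \eqref{eq:active} and the induction hypothesis, each such term is $O(w_k)$.
\end{itemize}
In the last two cases $|S_k^{(j)}|\le|S_{k+1}^{(j)}|+C'w_k$, where $C'$ depends only on $p$ and $C_1,\dots,C_{j-1}$. Summing up to the last open index, and using $\sum_{l\ge k}w_l=2w_k$, completes the induction. The case $k=0$ is (iii).
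\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Split $[-1,1]$ into $d$ cells of length $2/d$. A \emph{probe} names a hidden coordinate $i$ and a cell not yet probed for $i$. If $\xi_i$ lies in this cell, the probe \emph{hits}: it reveals $\xi_i$, and $i$ is no longer hidden. Given the history of probes, the hidden coordinates are independent and uniform on their unprobed cells. So every probe hits with conditional probability at least $1/d$.

We answer a query $x$ by probes. Give each pair $(i,\text{cell})$ the score $\sup_{a\in\text{cell}}|x_i-a|$. If some coordinate is hidden, probe the available pairs in decreasing order of score until the first hit, and let $\lambda$ be its score. This takes at most $d$ probes in expectation. Then probe all available pairs with score at least $\lambda-3/d$. Their scores lie in $[\lambda-3/d,\lambda]$, so there are at most four of them per coordinate.

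Now $\|x-\xi\|_\infty\ge\lambda-2/d$, and every coordinate that is still hidden satisfies
\[
|x_i-\xi_i|<\lambda-3/d\le\|x-\xi\|_\infty-1/d .
\]
Let $v$ be the vector $x-\xi$ with its hidden coordinates replaced by zero. Integrating \eqref{eq:D} along a segment gives $D(x-\xi+h)=D(v+h)$ for all small $h$. So the probes determine both the required germ and the number $\|x-\xi\|_\infty$. The total number $X$ of probes used for $x^1,\dots,x^T$ satisfies $\mathbb EX\le5dT\le5\rho d^2$.

Call a coordinate \emph{spoiled} if it has been revealed or has received at least $d/2$ probes. At most $2X/d$ coordinates receive that many probes. A probe of a coordinate with fewer than $d/2$ earlier probes hits with conditional probability at most $2/d$. So the expected number of spoiled coordinates is at most $4\,\mathbb EX/d\le20\rho d$. Hence all $d$ coordinates are spoiled with probability at most $20\rho$.

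Let $\hat x$ be the first of $x^1,\dots,x^T$ within $\ell_\infty$-distance $10\rho$ of $\xi$, or $x^{T+1}$ if there is none. This point is determined by the probes. If some coordinate $i$ is not spoiled, then $\xi_i$ is conditionally uniform on a set of measure at least $1$. So $|\hat x_i-\xi_i|\le10\rho$ has conditional probability at most $20\rho$. The event in the lemma therefore has probability at most $40\rho=1/25$.
\end{proof}

\end{document}
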